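\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{Rk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\sc Estimation of the size of the mode of a\\[2mm]
H\"older density for most sample sizes}

\vspace{8mm}
{\bf Abstract}:\ \parbox[t]{10.5cm}{\small
We study the estimation of the maximum $\mu$ of a density supported in
$[0,1]^d$ and lying in a known, sufficiently large H\"older ball of
smoothness $s$. The mode need not be unique or nondegenerate, and estimators
may be randomized. At a prescribed sample size, the minimax rate is
$(\log n/n)^{s/(2s+d)}$. We prove that, if accuracy is required only for
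most $n$ in $[N,Ne^T)$, counted on the logarithmic scale, the minimax rate is
$\{1+T^{-2}(\log N)^{s/(2s+d)}\}\,n^{-s/(2s+d)}$. We also construct an
undersmoothed semirecursive estimator which, for every density of the ball,
is asymptotically normal along a set of sample sizes of logarithmic density
one. For asymptotic normality along all sample sizes, we find the exact
amount of undersmoothing required.}
\end{center}

\vspace{4mm}
\noindent{\bf AMS Subj. Classification:} 62G07, 62G20, 62C20\\
{\bf Key words:} Size of the mode; minimax lower bound; semirecursive
estimation; central limit theorem; Chebyshev polynomials

\section{Introduction}

Consider a sequence $X_1,X_2,\ldots$ of independent observations drawn from a
density $f$ on $\mathbb{R}^d$, and call $\mu=\max f$ the size of the mode.
This paper determines how well $\mu$ can be estimated along the growing sample
when $f$ is smooth but nothing is known about the set where the maximum is
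reached. There may be several modes, a plateau, or a single peak of arbitrary
shape.

Most of the literature, from the kernel estimator of Parzen \cite{parzen} to
the recursive algorithm of Tsybakov \cite{tsybakov}, concerns the location of
the mode. Mokkadem, Pelletier and Thiam \cite{mpt} treat its size as well. They
locate the mode by maximizing the recursive estimator of Wolverton and Wagner
\cite{ww},
\begin{equation}\label{ww}
f_n(x)=\frac1n\sum_{i=1}^nK_{h_i}(x-X_i),\qquad K_h=h^{-d}K(\cdot/h),
\end{equation}
and measure its height with a second bandwidth $(\tilde h_n)$. For a kernel of
order $s$, they obtain a central limit theorem at the rate $n^{-s/(2s+d)}$ and a
law of the iterated logarithm, just as if the location were known. They assume
that $f$ has $s+2$ derivatives and a unique, nondegenerate mode.

Without a condition on the peak, a logarithm is lost. The problem was studied in
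the white noise model by Ibragimov and Khas'minskii \cite{ik} and Lepski
\cite{lepski}. The results closest to ours are those of Akhavan, Gogolashvili
and Tsybakov \cite{agt} for regression in dimension $d$. They show that the
minimax rate for the extreme value is $(\log n/n)^{s/(2s+d)}$ on a H\"older ball
of smoothness $s$, and $n^{-s/(2s+d)}$ when $s>2$ and strong convexity is added.

Such a lower bound allows the density to change with $n$. An estimator that is
updated as the data arrive faces the same density at every sample size, and
Brown, Low and Zhao \cite{blz} have shown that behaviour at a fixed function can
differ from minimax behaviour. We therefore ask at how many sample sizes one
density can force the loss. Our main result answers this question up to
constants. It implies that the best accuracy that can be guaranteed for most $n$
in $[N,Ne^T)$, each $n$ having weight $1/n$, is
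\begin{equation}\label{rate}
\frac1{T^2}\Big(\frac{\log N}{n}\Big)^{\frac{s}{2s+d}}+n^{-\frac{s}{2s+d}}.
\end{equation}
The classical minimax rate is thus divided by the square of the logarithmic
length of the range, until the pointwise rate is reached at
$T\asymp(\log N)^{s/(4s+2d)}$. We know of no earlier bound of this kind for the
maximum of a function.

We then examine which limit theorems of \cite{mpt} survive on the whole H\"older
ball. For this we modify their estimators. The location $\theta_n$ is drawn at
random, given the past, from the density proportional to
\begin{equation}\label{gibbs}
\exp\{\beta_nf_n(x)\},\qquad x\in[0,1]^d,
\end{equation}
where $\beta_n\to\infty$ and $\theta_0$ is arbitrary. The size is updated by
\begin{equation}\label{comp}
\tilde\mu_n=\Big(1-\frac1n\Big)\tilde\mu_{n-1}
+\frac1nK_{\tilde h_n}(\theta_{n-1}-X_n).
\end{equation}
The recursion (\ref{comp}) is modelled on the companion algorithm of Mokkadem
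and Pelletier \cite{mp}. Luedtke and van der Laan \cite{lvdl} use a similar
martingale construction to handle non-unique optimal treatments, and Whitehouse
et al.\ \cite{wcas} use a soft maximum for that purpose. We prove that
$\tilde\mu_n$ satisfies the centred central limit theorem of \cite{mpt}, with
the same variance, for almost all sample sizes. We also show that, for any
estimator, exceptional sample sizes must occur at rates this fast, and that the
iterated logarithm rate fails for some density with a unique mode.

Several of our tools are borrowed. Polynomial estimators and moment matching
priors for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny
\cite{lns}; see also Cai and Low \cite{cl} and Han, Jiao and Mukherjee
\cite{hjm}. The growth of Chebyshev polynomials just outside their interval is
exploited by Wu and Yang \cite{wy} for support size estimation. Counting nearly
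maximal cubes is customary in bandit optimization \cite{bmss}, and the
telescoping of log-partition functions is the standard analysis of exponential
weights \cite{cbl}. To obtain (\ref{rate}), we have to make the polynomial
arguments work at many scales for a single density, in both the upper and the
lower bound.

\section{Assumptions and Main Results}

Fix $s>0$ and set
$$p=2+\frac ds,\qquad\mbox{so that}\qquad n^{-1/p}=n^{-s/(2s+d)}.$$
Let $\ell=\lceil s\rceil-1$, and let $|f|_s$ be the largest H\"older constant of
exponent $s-\ell$ among the partial derivatives of order $\ell$ of $f$. The
following assumptions are in force throughout.
\begin{description}
\item (A1) $\F$ is the set of probability densities of class $C^\ell$ on
$\mathbb{R}^d$, supported in $[0,1]^d$, with $|f|_s\le L$. The constant $L$ is
large enough for $\F$ to contain a density $f^{(0)}$ with $|f^{(0)}|_s<L$ that
equals its maximum $\mu_0$ on a cube $I$.
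\item (A2) $K$ is infinitely differentiable and supported in $[-1,1]^d$, its
integral is one, and its moments of orders $1,\ldots,\ell$ vanish.
\end{description}
An estimator $\hat\mu_n$ is a measurable function of $X_1,\ldots,X_n$ and of an
auxiliary variable $U$ independent of the sample. The letters $c$ and $C$ denote
positive constants that depend only on $s,d,L,K,f^{(0)}$ and may change from
line to line. The constants implicit in $\asymp$ are of the same kind.

\subsection{Minimax rate over a range of sample sizes}

For an integer $N\ge2$ and real numbers $T\ge1$, $\lambda>0$, set
$$\mathcal{E}(N,T,\lambda)=\inf_{(\hat\mu_n)}\ \sup_{f\in\F}\
\sum_{N\le n<Ne^T}\frac1n\,\PP_f\big(|\hat\mu_n-\mu|>\lambda n^{-1/p}\big).$$
The weights $1/n$ add up to about $T$. Thus $\mathcal{E}/T$ is the minimax
proportion of sample sizes at which the error exceeds $\lambda$ times the
pointwise rate.

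\begin{theo}\label{main}
There exist positive constants $N_0,\lambda_0,c_0$ such that, for $N\ge N_0$,
$T\ge1$ and $\lambda_0\le\lambda\le c_0(\log N+T)^{1/p}$,
$$\mathcal{E}(N,T,\lambda)\asymp
\min\left\{T,\ \frac{(\log N)^{1/(2p)}}{\sqrt\lambda}+\frac{T}{\lambda^{p}}\right\}.$$
The upper bound holds for all $\lambda\ge\lambda_0$. It is attained by a
sequence of estimators that depends on $\lambda$ and $\F$, but not on $N$ or $T$.
\end{theo}

The next corollary gives the precise meaning of (\ref{rate}).

\begin{cor}\label{cor1}
Let $N\to\infty$, $T=T_N\to\infty$ and $\lambda=\lambda_N$. Then
$$\frac{\mathcal{E}(N,T,\lambda)}{T}\to0\quad\mbox{if and only if}\quad
\frac{\lambda}{1+T^{-2}(\log N)^{1/p}}\to\infty.$$
\end{cor}

\begin{Rk}
The two terms of the sum in Theorem \ref{main} come from different densities.
The first is due to many peaks of almost equal heights, which cause one long run
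of bad sample sizes. The second is due to a single peak whose position is hidden
again at each of many scales, which causes short but recurrent bad runs.
\end{Rk}

\begin{Rk}
The estimator behind Theorem \ref{main} is not recursive, and we have made no
attempt to obtain practical constants for it.
\end{Rk}

\subsection{Weak convergence rate and confidence intervals}

In (\ref{ww}) and (\ref{gibbs}) we take
$$h_n=(\tau_n/n)^{1/(2s+d)},\qquad\beta_n=\tau_nh_n^{-s}.$$
The second bandwidth is required to undersmooth.
\begin{description}
\item (A3) $(\tilde h_n)$ is regularly varying with exponent $-\tilde a$, where
$\tilde a<1/d$, and $n\tilde h_n^{2s+d}\to0$.
\end{description}
We consider two tunings.
\begin{description}
\item (C1) $\tau_n=1$.
\item (C2) $\tau_n=1+\log n$, and $n\tilde h_n^{2s+d}(\log n)^{2s/d}\to0$.
\end{description}
A set $S$ of integers has logarithmic density one if
$\sum_{n\in S,\,n\le N}1/n\sim\log N$.

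\begin{theo}\label{clt}
Let $\theta_n$ and $\tilde\mu_n$ be given by (\ref{gibbs}) and (\ref{comp}).
\begin{description}
\item i) Assume (A3) and (C1). For every $f\in\F$ and $N\ge2$,
\begin{equation}\label{regret}
\sum_{n\le N}\frac1n\,n^{1/p}\,\E\big[\mu-f(\theta_n)\big]\le C\log N.
\end{equation}
Moreover, there is a nonrandom set $S_f$ of logarithmic density one such that,
as $n\to\infty$ in $S_f$,
\begin{equation}\label{normal}
\sqrt{n\tilde h_n^d}\,(\tilde\mu_n-\mu)\stackrel{\mathcal D}{\longrightarrow}
\mathcal N\Big(0,\frac{\mu\int K^2}{1+\tilde ad}\Big).
\end{equation}
\item ii) Assume (A3) and (C2). For every $f\in\F$, (\ref{normal}) holds along
all the integers.
\item iii) Let $(\hat\mu_n)$ be any sequence of estimators and $(v_n)$ a
positive sequence. If $v_n(\hat\mu_n-\mu)$ converges in distribution to a
centred normal law for every $f\in\F$ with a unique mode, then
$v_n=o\big((n/\log n)^{1/p}\big)$.
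\end{description}
\end{theo}

For $v_n=(n\tilde h_n^d)^{1/2}$, the conclusion of Part iii) is exactly the
bandwidth condition in (C2). Under (A3), this condition is therefore necessary
and sufficient for the existence of an estimator satisfying (\ref{normal}) on
all of $\F$ and along all the integers. For $d=1$ and $s=2$, it holds for the
bandwidth $n^{-1/5}/\log n$ used in the simulations of \cite{mpt}, and fails for
$n^{-1/5}/(\log n)^{4/5}$.

Slutsky's lemma gives the following consequence of Part i), where $z_\alpha$ is
the standard normal quantile of order $1-\alpha/2$.

\begin{cor}
Under (A3) and (C1), for every $f\in\F$, the probability that the interval
$$\tilde\mu_n\pm z_\alpha
\left(\frac{|\tilde\mu_n|\int K^2}{(1+\tilde ad)\,n\tilde h_n^d}\right)^{1/2}$$
contains $\mu$ tends to $1-\alpha$ along $S_f$.
\end{cor}

The length of this interval exceeds $n^{-1/p}$ by a factor that may tend to
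infinity arbitrarily slowly. The set $S_f$ depends on $f$, so the guarantee
concerns a user who reports intervals as the sample grows, and not a sample size
fixed in advance.

\subsection{Strong convergence rate and lower bounds for a fixed density}

\begin{theo}\label{strong}
Let $(\hat\mu_n)$ be any sequence of estimators.
\begin{description}
\item i) There exists $f\in\F$ with a unique mode such that
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{1/p}|\hat\mu_n-\mu|\ge c
\quad\mbox{a.s.}$$
\item ii) For each $\lambda\ge1$, there exists $f\in\F$ with a unique mode such
that
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n\,
\PP_f\big(|\hat\mu_n-\mu|>\lambda n^{-1/p}\big)\ge c\lambda^{-p}.$$
\end{description}
\end{theo}

By Part i), uniqueness of the mode does not suffice on $\F$ for the almost sure
rate $(\log\log n/n)^{1/p}$ of \cite{mpt}. The rate in Part i) is attained by
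the maximum of a kernel estimator, by the uniform convergence results of
\cite{gg}. The order $\lambda^{-p}$ in Part ii) is attained by Theorem
\ref{main}. Since this tail is polynomial, $n^{1/p}(\hat\mu_n-\mu)$ cannot have
normal limits with means and variances bounded on $\F$, even along sets of
logarithmic density one. In this sense the undersmoothing in (A3) cannot be
dropped.

\section{Proofs}

The densities in $\F$ are uniformly bounded and uniformly H\"older continuous of
exponent $\min(s,1)$. By Taylor's formula,
\begin{equation}\label{bias}
\|K_h*f-f\|_\infty\le Ch^s\qquad\mbox{for all }h>0,\ f\in\F.
\end{equation}
We shall use the following estimate twice.

\begin{lemma}\label{soft}
Let $0<h\le1$, $\eps=h^s$, $1\le\tau\le n\eps^p$ and $\beta=\tau/\eps$. Let
$\hat f=n^{-1}\sum_{i\le n}K_{h_i}(\cdot-X_i)$, where $h_i\ge h$ and
$n^{-1}\sum_{i\le n}h_i^s\le2\eps$. For every nonrandom probability measure
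$\pi$ and every $\gamma\in[0,2\beta]$,
$$\E\exp\Big|\log\int e^{\gamma(\hat f-f)}d\pi\Big|\le e^{C\tau}.$$
\end{lemma}

\paragraph{Proof of Lemma \ref{soft}}
Note that $\eps^p=\eps^2h^d$. The independent variables
$\gamma K_{h_i}(x-X_i)/n$ are bounded by $C\tau/(n\eps h^d)\le C$, and their
variances add up to at most $C\tau^2/(n\eps^p)\le C\tau$. By (\ref{bias}),
$\gamma|\E\hat f(x)-f(x)|\le C\tau$. Hence
$\E e^{\gamma|\hat f(x)-f(x)|}\le e^{C\tau}$ for all $x$. By Jensen's
inequality, the variable in the statement is at most
$\int e^{\gamma|\hat f-f|}d\pi$, and the lemma follows.

\medskip
The upper bound of Theorem \ref{main} is prepared in Sections \ref{s1} and
\ref{s2}. The first shows that the number of nearly maximal cubes cannot fall
quickly at many scales, and the second estimates $\mu$ at the remaining scales.
Sections \ref{s3} and \ref{s4} construct the two priors needed for the lower
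bounds. The theorems are deduced in Sections \ref{s5} and \ref{s6}.

\subsection{Number of nearly maximal cubes}\label{s1}

Fix $\tau\ge1$ and $0<\delta\le1$. For $j\ge0$, set $\eps_j=2^{-js}$. Let $M_j$
be the number of closed dyadic subcubes of $[0,1]^d$ of side $2^{-j}$ that meet
$\{f\ge\mu-\eps_j\}$, and put
$$G_j=\big(1+\tau^{-1}\log M_j\big)^{1/(2p)}.$$
We call the level $j$ \emph{regular} for $f$ if $G_{j-i}\le G_j+\delta i$ for
all $0\le i\le j$. The level $0$ is always regular.

\begin{lemma}\label{count}
For $0\le j_0<j_1$, the number of irregular levels in $(j_0,j_1]$ is at most
$\delta^{-1}\big[(dj_0/\tau)^{1/(2p)}+d(j_1-j_0)/\tau\big]$.
\end{lemma}

\paragraph{Proof of Lemma \ref{count}}
The argument is a form of the rising sun lemma. We have $1\le M_j\le2^{dj}$.
The parent of a counted cube is counted, so $M_j\le2^dM_{j-1}$ and
$G_j\le G_{j-1}+d/\tau$. Let $\Gamma_j=\max_{0\le i\le j}(G_{j-i}-\delta i)$,
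so that $1\le\Gamma_j\le1+(dj/\tau)^{1/(2p)}$. If $j$ is irregular, then
$\Gamma_j=\Gamma_{j-1}-\delta$. If $j$ is regular, then
$\Gamma_j=G_j\le\Gamma_{j-1}+d/\tau$. Summing over $j_0<j\le j_1$ gives the
result.

\subsection{Estimation at a regular level}\label{s2}

\begin{prop}\label{upper}
There exist constants $\delta$ and $\tau_0$ with the following property. For
$\tau\ge\tau_0$ and $j\ge0$, there is an estimator $\hat\mu$ based on
$5\lceil\tau\eps_j^{-p}\rceil$ observations such that
$$\PP_f\big(|\hat\mu-\mu|>C\eps_j\big)\le C/\tau$$
for every $f\in\F$ for which $j$ is regular.
\end{prop}

The proof uses the next lemma, which is established at the end of this section.
It estimates $e^{\gamma f(x)}$ itself, rather than a smoothed version of it,
with an exponentially small relative bias.

\begin{lemma}\label{extra}
Suppose that a Poisson process of intensity $nf$ is observed, with $f\in\F$. Let
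$R>0$, $1\le m\le nR^p$ and $0\le\gamma\le m/R$. For each $x$, there is a real
statistic $W(x,\gamma)$, depending only on the points in
$x+[-R^{1/s},R^{1/s}]^d$, such that
$$\big|\E W(x,\gamma)-e^{\gamma f(x)}\big|\le e^{\gamma f(x)-4m},\qquad
\big(\E W(x,\gamma)^2\big)^{1/2}\le e^{\gamma f(x)+Cm}.$$
\end{lemma}

\subsubsection{Proof of Proposition \ref{upper}}

Write $h=2^{-j}$, $\eps=\eps_j$, $M=M_j$, $G=G_j$ and
$n=\lceil\tau\eps^{-p}\rceil$. We split the data into three subsamples of sizes
$n$, $n$ and $3n$. From the third we take a Poisson number of observations, of
mean $n$. This number exceeds $3n$ with probability at most $1/\tau$, so we may
argue as if a Poisson process of intensity $nf$ were available.

We shall choose a small constant $\kappa$, then $\delta$, then $\tau_0$. The
constants $A$, $B$, $C_1$ and $C_2$ below do not depend on these choices.

\paragraph{Step 1: one point in each cube.}
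Let $\hat f$ be the kernel estimator with bandwidth $h$ computed from the first
subsample. In each dyadic cube $Q$ of side $h$, select measurably a maximizer
$x_Q$ of $\hat f$, and put $u_Q=f(x_Q)$. Apply Sobolev's inequality
$$\sup_Q|\psi|^2\le C\sum_{|\alpha|\le d}h^{2|\alpha|-d}\int_Q|\partial^\alpha\psi|^2$$
to $\psi=\hat f-\E\hat f$. It gives
$\E\sup_Q|\psi|^2\le C/(nh^d)\le C\eps^2/\tau$. In view of (\ref{bias}), there
is a constant $A\ge1$ such that each of the $M$ counted cubes satisfies
$u_Q\ge\mu-A\eps$ with probability at least $1-C/\tau$. By Markov's inequality,
with probability at least $1-C/\tau$,
\begin{equation}\label{half}
\#\{Q:u_Q\ge\mu-A\eps\}\ge M/2.
\end{equation}
From now on we condition on the first subsample and assume (\ref{half}).

For $z\ge1$, let $V(z)=\#\{Q:u_Q\ge\mu-z\eps\}$ and
$i=\lceil s^{-1}\log_2z\rceil$. We have $V(z)\le2^{di}M_{j-i}$ if $i\le j$, and
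$V(z)\le2^{di}$ otherwise. Since $j$ is regular,
\begin{equation}\label{V1}
\log V(z)\le di+\tau\big[(G+\delta i)^{2p}-1\big].
\end{equation}
Now $\log M=\tau(G^{2p}-1)$ and
$(G+\delta i)^{2p}-G^{2p}\le C\delta G^{2p-1}(i+i^{2p}/G)$. Moreover,
$i\le C(1+\log z)$ and $i^{2p}\le Cz$. For $\tau\ge1/\delta$, we deduce
\begin{equation}\label{V2}
V(z)\le M\exp\big\{C_1\delta\tau G^{2p-1}(1+\log z+z/G)\big\}.
\end{equation}

\paragraph{Step 2: an estimator for small $G$.}
Let $\hat f$ now be computed from the second subsample, let $\beta=\tau/\eps$,
and set
$$\hat\mu'=\frac1\beta\log
\frac{\sum_Qe^{2\beta\hat f(x_Q)}}{\sum_Qe^{\beta\hat f(x_Q)}},\qquad
\mu'=\mu+\frac1\beta\log
\frac{\sum_Qe^{2\beta(u_Q-\mu)}}{\sum_Qe^{\beta(u_Q-\mu)}}.$$
Apply Lemma \ref{soft} for $\gamma=\beta$ and $\gamma=2\beta$, with $\pi$
proportional to $\sum_Qe^{\gamma u_Q}\delta_{x_Q}$. It shows that
$|\hat\mu'-\mu'|\le C\eps$ with probability at least $1-2e^{-\tau}$. We always
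have $\mu'\le\mu$.

Suppose that $G\le A+2$. Then (\ref{V1}) gives $\log V(z)\le C\tau+\tau z/2$.
The denominator in $\mu'$ is therefore at most
$\sum_{k\ge0}V(k+1)e^{-\tau k}\le e^{C\tau}$. The numerator is at least
$e^{-2A\tau}$, by (\ref{half}). Hence $\mu'\ge\mu-C\eps$ in this case.

\paragraph{Step 3: a family of tests.}
For an integer $g\ge2$, let $U_{g-1}$ be the Chebyshev polynomial of the second
kind, $U_{g-1}(\cos\vartheta)=\sin g\vartheta/\sin\vartheta$, and put
$$P(y)=y^g\,\big[U_{g-1}(\sqrt y)/g\big]^2.$$
This is a polynomial of degree $2g-1$. By the recurrence
$U_{k+1}(x)=2xU_k(x)-U_{k-1}(x)$, the absolute values of its coefficients add up
to at most $9^g$. We claim that
\begin{eqnarray}
&&0\le P(e^{-z/g^2})\le\min(1,1/z)\,e^{-z/(2g)}\quad\mbox{for }z\ge0,
\label{left}\\
&&P(y)\ge1\ \mbox{ for }y\ge1,\qquad P(y)\ge5/4\ \mbox{ for }y\ge e^{1/g^2}.
\label{right}
\end{eqnarray}
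For $0<y<1$, we have $U_{g-1}(\sqrt y)^2\le\min\{g^2,1/(1-y)\}$ and
$1-y\ge y\log(1/y)$, which gives (\ref{left}). For $y=\cosh^2\vartheta$, we have
$\vartheta^2\ge\log y$ and
$$\frac{U_{g-1}(\cosh\vartheta)}{g}
=\frac1g\sum_{k=0}^{g-1}\cosh\big((g-1-2k)\vartheta\big)
\ge1+\frac{g^2-1}6\,\vartheta^2,$$
which gives (\ref{right}).

Let $\kappa\le1/8$ and $\tau\ge1/\kappa$. Set
$$R=g^2\eps,\qquad r=\lceil\kappa\tau g^{2p-1}\rceil,\qquad m=4gr.$$
Then $r\ge g$ and $m\le8\kappa\tau g^{2p}\le nR^p$. The polynomial
$$F(y)=P(y)^r\big(P(y)-1\big)-2e^{-m}y^{gr}$$
has the form $\sum_{l=gr}^mF_ly^l$, with
$\sum_l|F_l|\le2\cdot3^m+1\le e^{2m}$. For $t\in\eps\mathbb{Z}$, we define, with
the help of Lemma \ref{extra},
$$S_{g,t}=\sum_Q\sum_{l=gr}^mF_l\,e^{-lt/R}\,W(x_Q,l/R).$$
To describe its moments, put $y_Q=e^{(u_Q-t)/R}$, $y_*=e^{(\mu-t)/R}$, and
$$Z=\sum_Qy_Q^{gr},\qquad\Sigma=\sum_QP(y_Q)^r\big(P(y_Q)-1\big).$$
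Suppose that $y_*\le e$, so that $y_Q^l\le e^my_Q^{gr}$ for $gr\le l\le m$. By
Lemma \ref{extra}, the term of $S_{g,t}$ indexed by $Q$ estimates $F(y_Q)$ with
bias at most $e^{-m}y_Q^{gr}$, and its second moment is at most
$e^{Cm}y_Q^{2gr}$. It is independent of all but $Cg^{2d/s}\le e^{Cm}$ of the
other terms. Consequently, for a constant $B>0$,
\begin{equation}\label{moments}
\Sigma-3e^{-m}Z\le\E S_{g,t}\le\Sigma-e^{-m}Z,\qquad
\mathrm{Var}\,S_{g,t}\le e^{Bm}y_*^{gr}Z.
\end{equation}
We fix $\kappa=2^{-2p-4}/(B+3)$ and define
$$\hat\mu''=\sup\big\{t\in\eps\mathbb{Z}:\ S_{g,t}>e^{(B+2)m}
\mbox{ for some }g\ge2\big\},$$
where $m$ depends on $g$ as above and $\sup\emptyset=-\infty$.

\paragraph{Step 4: $\hat\mu''$ does not overestimate.}
If $t\ge\mu$, then $y_*\le1$, and $\Sigma\le0$ by (\ref{left}). Chebyshev's
inequality and (\ref{moments}) give
$$\PP\big(S_{g,t}>e^{(B+2)m}\big)\le
\frac{e^{Bm}y_*^{gr}Z}{(e^{(B+2)m}+e^{-m}Z)^2}\le e^{-m}y_*^{gr}
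\le e^{-m}e^{-(t-\mu)/\eps},$$
where the last step uses $r\ge g$. Since $m\ge\kappa\tau g$, summation over
$t\ge\mu$ and $g\ge2$ yields $\PP(\hat\mu''\ge\mu)\le C/\tau$.

\paragraph{Step 5: $\hat\mu''$ is accurate for large $G$.}
Suppose that $G>A+2$. Take $g=\lceil G\rceil\le2G$, and take
$t\in\eps\mathbb{Z}$ with $A+1\le(\mu-t)/\eps<A+2$. Then $y_*\le e$, so
(\ref{moments}) applies. Put $z_Q=(t-u_Q)/\eps$ and, for integers $k\ge0$,
$$\sigma_k=\log\max(k,1)+\frac{k}{2g}.$$
Since $\tau G^{2p-1}\le r/\kappa$, the bound (\ref{V2}) gives
\begin{equation}\label{V3}
\#\{Q:z_Q<k+1\}\le V(k+A+3)\le Me^{C_2(\delta/\kappa)r(1+\sigma_k)}
\le Me^{r(1+\sigma_k)/10},
\end{equation}
once we fix $\delta=\min\{1,\kappa/(10C_2)\}$.

By (\ref{half}) and (\ref{right}), the cubes with $z_Q<0$ contribute at least
$M(5/4)^r/8$ to $\Sigma$. If $k\le z_Q<k+1$, then $P(y_Q)\le e^{-\sigma_k}$ by
(\ref{left}). For $r\ge3$, (\ref{V3}) thus yields
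$$\Sigma\ge\frac M8\Big(\frac54\Big)^r-Me^{r/10}\sum_{k\ge0}e^{-0.9\,r\sigma_k}
\ge\frac M8\Big(\frac54\Big)^r-3Me^{r/10}.$$
We bound $Z$ in the same way. Here $y_Q^{gr}=e^{-rz_Q/g}\le e^{m/4}$, and
$1+\sigma_k\le g+3k/(2g)$ for $k\ge1$. Therefore
$$Z\le Me^{m/4+r/10}+Me^{gr/10}\sum_{k\ge1}e^{-0.85\,rk/g}\le Me^{m/2}.$$
As $5/4>e^{1/10}$ and $r\ge\kappa\tau$, it follows from (\ref{moments}) that,
for $\tau_0$ large enough,
$$\E S_{g,t}\ge M,\qquad\mathrm{Var}\,S_{g,t}\le e^{(B+1)m}M.$$
On the other hand, our choice of $\kappa$ ensures that
$$\log M\ge\tau G^{2p}/2\ge2^{-2p-1}\tau g^{2p}\ge(B+3)m.$$
The threshold $e^{(B+2)m}$ is then at most $M/2$. By Chebyshev's inequality,
$S_{g,t}$ exceeds it with probability at least $1-4e^{-2m}\ge1-C/\tau$. When it
does, $\hat\mu''\ge\mu-(A+2)\eps$.

Finally, set $\hat\mu=\max(\hat\mu',\hat\mu'')$. Outside an event of probability
$C/\tau$, Steps 2 and 4 give $\hat\mu\le\mu+C\eps$, and Step 2 or Step 5 gives
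$\hat\mu\ge\mu-C\eps$. This proves Proposition \ref{upper}.

\subsubsection{Proof of Lemma \ref{extra}}

We extrapolate in the bandwidth, in the spirit of Richardson's method. Let
$b=R^{1/s}$ and, for complex $w$ with $|w|<2^{-d}$, set
$$K^w=K_b+\sum_{l\ge1}w^l\big(K_{2^{-l}b}-K_{2^{1-l}b}\big).$$
For $|w|\le w_0=2^{-d-1}$, this kernel is bounded by $Cb^{-d}$ and supported in
$[-b,b]^d$. By (\ref{bias}), the coefficient of $w^l$ in $H(w)=K^w*f(x)$ is at
most $CR2^{-ls}$ in modulus for $l\ge1$. Hence $H$ extends analytically to
$|w|<2^s$, with
$$H(1)=f(x),\qquad|H(w)-f(x)|\le CR\quad\mbox{for }|w|\le w_1=2^{s/2}.$$
Write $e^{\gamma H(w)}=\sum_ka_kw^k$. Then $\sum_ka_k=e^{\gamma f(x)}$, and
Cauchy's inequality gives $|a_k|\le e^{\gamma f(x)+Cm}w_1^{-k}$.

Now let $Y(w)=\prod_i\big(1+\gamma K^w(x-X_i)/n\big)$, the product being taken
over the points of the process. For $|w|\le w_0$, the product formula for
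Poisson processes gives $\E Y(w)=e^{\gamma H(w)}$ and
$$\E|Y(w)|^2=\exp\Big\{2\gamma\,\mathrm{Re}\,H(w)
+\frac{\gamma^2}n\big(|K^w|^2*f\big)(x)\Big\}\le e^{2\gamma f(x)+Cm},$$
because $\gamma^2/(nb^d)\le m^2/(nR^p)\le m$. The Taylor coefficients $\hat a_k$
of $Y$ are real. By Cauchy's formula on $|w|=w_0$, they satisfy
$\E\hat a_k=a_k$ and $(\E\hat a_k^2)^{1/2}\le e^{\gamma f(x)+Cm}w_0^{-k}$.
Since $w_1>1$, the statistic $W(x,\gamma)=\sum_{k\le C_3m}\hat a_k$ has both
required properties when the constant $C_3$ is large enough.

\subsection{Lower bound with many peaks}\label{s3}

Let $\phi$ be an infinitely differentiable function supported in $[-1,1]^d$,
with $|\phi|\le1$, $\int\phi=0$, and $\phi=1$ on $[-1/4,1/4]^d$. We call
\emph{tower} a finite or infinite sum
$$\sum_ka_kb_k^s\,\phi\Big(\frac{\cdot-x_k}{b_k}\Big),\qquad0\le a_k\le1,$$
in which each cube $x_{k+1}+[-b_{k+1},b_{k+1}]^d$ lies in the plateau
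$x_k+[-b_k/4,b_k/4]^d$ of the preceding term, and the first cube lies in $I$.

The seminorms $|\cdot|_s$ of towers are uniformly bounded. To see this, consider
the increment of a derivative of order $\ell$ between two points at distance
$t$. The terms with $b_k\le t$ contribute at most
$C\sum_{b_k\le t}b_k^{s-\ell}\le Ct^{s-\ell}$. At any point, at most one of the
other terms has a nonzero derivative of order $\ell+1$, and this derivative is
bounded by $Ct^{s-\ell-1}$. These terms therefore also contribute at most
$Ct^{s-\ell}$. Adding towers with disjoint supports at most doubles the bound.

We can thus fix $c_*>0$ such that, for every finite sum $\psi$ of towers with
disjoint supports, $f^{(0)}+c_*\psi$ belongs to $\F$ and is at least $\mu_0/2$
on $I$. In this section and the next, $\PP$ is the joint law of a random density
$f$, of a sample from $f$, and of $U$.

\begin{prop}\label{lower}
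For $N$ large enough and every integer $1\le J\le c\log N$, there is a prior on
$\F$ such that, for every $n\in[N,Ne^J)$ and every estimator,
$$\PP\Big(|\hat\mu_n-\mu|>\frac c{J^2}\Big(\frac{\log N}n\Big)^{1/p}\Big)
\ge\frac13.$$
\end{prop}

\paragraph{Proof of Proposition \ref{lower}}
Set
$$m=\Big\lfloor\frac{d\log_2N}{2(2s+d)}\Big\rfloor,\qquad
M=\lfloor2^{m/2}\rfloor,\qquad\eta=\frac1{(30J)^2},$$
and assume $J\le m/10$. Let $y_0,\ldots,y_m$ be the extremal points of the
Chebyshev polynomial of the first kind and degree $m$, transported to
$[0,1-\eta]$. Let $\gamma_0,\ldots,\gamma_m$ be the values at $1$ of the
corresponding Lagrange basis polynomials, so that $\sum_i\gamma_iy_i^l=1$ for
$0\le l\le m$. The signs of the $\gamma_i$ alternate. Hence $\sum_i|\gamma_i|$
is the value at $1$ of the transported polynomial, and
$$\sum_i|\gamma_i|\le\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^m
\le e^{3m\sqrt\eta}=e^{m/(10J)}.$$
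Let $\pi_0$ and $\pi_1$ be the probability measures proportional to
$$\delta_{1-\eta}+\sum_i\gamma_i^+\delta_{y_i}\qquad\mbox{and}\qquad
\delta_{1-\eta}+\delta_1+\sum_i\gamma_i^-\delta_{y_i}.$$
They have the same moments up to order $m$. Their largest atoms are located at
$1-\eta$ and $1$ respectively, and each has mass at least
$\frac12e^{-m/(10J)}$.

For $0\le k<J$, let $b_k=4^{-k}(c_1m/N)^{1/(2s+d)}$, where $c_1$ is a small
constant. For $N$ large, $I$ contains $M$ disjoint cubes $x_i+[-b_0,b_0]^d$.
Draw independent fair bits $\omega_0,\ldots,\omega_{J-1}$. Given these, draw
independent coefficients $a_{ik}$ with laws $\pi_{\omega_k}$, and set
$$f=f^{(0)}+c_*\sum_{i=1}^M\sum_{k<J}a_{ik}b_k^s\,
\phi\Big(\frac{\cdot-x_i}{b_k}\Big).$$
Then $\mu=\mu_0+c_*\max_i\sum_ka_{ik}b_k^s$. Given $\omega$, each tower receives
the largest possible coefficient at all $J$ stages with probability at least
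$2^{-J}e^{-m/10}\ge e^{-m/5}$. Since $Me^{-m/5}\to\infty$, we have, with
probability $1-o(1)$ as $N\to\infty$,
\begin{equation}\label{muomega}
\mu=\mu_\omega:=\mu_0+c_*\sum_{k<J}(1-\eta+\eta\omega_k)b_k^s.
\end{equation}

Fix $n\in[N,Ne^J)$, and choose $k<J$ such that
$c_1m\le nb_k^{2s+d}<4^{2s+d}c_1m$. Condition on the bits and coefficients of
all the other stages. To compare the laws of $(X_1,\ldots,X_n)$ given
$\omega_k=0$ and given $\omega_k=1$, we change the law of $a_{ik}$ from $\pi_0$
to $\pi_1$ for one index $i$ at a time.

With the other coefficients fixed, $f=\bar f+a_{ik}\psi$, where $\bar f\in\F$,
$\int\psi=0$ and $v=\int\psi^2/\bar f\le Cb_k^{2s+d}$. The likelihood ratio with
respect to $\bar f^{\otimes n}$ is $\sum_la_{ik}^le_l$, where $e_l$ is the
$l$th elementary symmetric function of the variables
$(\psi/\bar f)(X_1),\ldots,(\psi/\bar f)(X_n)$. The $e_l$ are orthogonal in
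$L^2(\bar f^{\otimes n})$, with squared norms $\binom nlv^l\le(env/l)^l$. We
choose $c_1$ so that $env\le m/4$. As the first $m$ moments match, one change
moves the law of the sample by at most $(\sum_{l>m}4^{-l})^{1/2}\le2^{-m}$ in
total variation. The $M$ changes together move it by at most $M2^{-m}=o(1)$.

The two possible values of $\mu_\omega$ differ by $c_*\eta b_k^s$. Hence
$|\hat\mu_n-\mu_\omega|\ge c_*\eta b_k^s/2$ with probability at least
$1/2-o(1)$. Since $b_k^s\ge(c_1m/n)^{1/p}$, the proposition follows from
(\ref{muomega}).

\subsection{Lower bound with one hidden peak}\label{s4}

Let $\Lambda_0$ be a large constant, and let
$\Lambda_0\le\Lambda_1\le\Lambda_2\le\cdots$ be real numbers. Write
$I=x_0+[-b_0/4,b_0/4]^d$, and set, for $k\ge1$,
$$b_k=b_{k-1}e^{-2\Lambda_k},\qquad\epsilon_k=c_*b_k^s,\qquad
n_k=\big\lfloor c_2\Lambda_kb_k^{-(2s+d)}\big\rfloor,$$
where $c_2$ is a small constant. The plateau $x_{k-1}+[-b_{k-1}/4,b_{k-1}/4]^d$
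contains $\lceil e^{\Lambda_k}\rceil$ disjoint cubes of side $2b_k$. At stage
$k$, we draw $x_k$ uniformly among their centres and, independently, $\omega_k$
uniformly in $\{1/2,1\}$. We then set
$$f^{(k)}=f^{(k-1)}+\omega_k\epsilon_k\,\phi\Big(\frac{\cdot-x_k}{b_k}\Big),
\qquad f=\lim_kf^{(k)}.$$
The density $f$ belongs to $\F$. Its maximum
$\mu=\mu_0+\sum_k\omega_k\epsilon_k$ is reached only at $\lim_kx_k$, because
every other point lies outside the support of some term.

Put $t_k=\mu_0+\sum_{l<k}\omega_l\epsilon_l+3\epsilon_k/4$ and
$$E_{k,n}=\{\omega_k=1,\ \hat\mu_n\le t_k\}\cup\{\omega_k=1/2,\ \hat\mu_n>t_k\}.$$
For $\Lambda_0$ large, $\sum_{l>k}\epsilon_l\le\epsilon_k/8$. Thus, if
$n\ge n_k/2$,
\begin{equation}\label{err}
|\hat\mu_n-\mu|\ge\epsilon_k/8>c(\Lambda_k/n)^{1/p}\qquad\mbox{on }E_{k,n},
\end{equation}
and on this event the sign of $\hat\mu_n-\mu$ is determined by $\omega_k$.

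\begin{lemma}\label{hidden}
Let $n\le n_k$, and let $\Omega$ be an event determined by the first $k-1$
stages, $X_1,\ldots,X_{n_k}$ and $U$. Then
$$\big|\PP(\Omega\cap E_{k,n})-\tfrac12\PP(\Omega)\big|\le Ce^{-\Lambda_k/4}.$$
\end{lemma}

\paragraph{Proof of Lemma \ref{hidden}}
The Kullback divergence between the laws of $n_k$ observations from $f$ and from
$f^{(k)}$ is at most
$$n_k\int\frac{(f-f^{(k)})^2}{f^{(k)}}\le Cn_kb_{k+1}^{2s+d}
\le C\Lambda_ke^{-2\Lambda_k}.$$
Next, fix the first $k-1$ stages and $\omega_k$, and average
$(f^{(k)})^{\otimes n_k}$ over $x_k$. The possible perturbations have integral
zero and disjoint supports. The $\chi^2$ divergence of this mixture from
$(f^{(k-1)})^{\otimes n_k}$ is therefore at most
$e^{-\Lambda_k}(1+Cb_k^{2s+d})^{n_k}\le e^{-\Lambda_k/2}$, for $c_2$ small.

Up to an error $Ce^{-\Lambda_k/4}$ in total variation, we may thus suppose that
$X_1,\ldots,X_{n_k}$ are drawn from $f^{(k-1)}$. Then $\omega_k$ is independent
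of $(\Omega,\hat\mu_n,t_k)$, and $\Omega\cap E_{k,n}$ has exactly half the
probability of $\Omega$. This proves the lemma.

\medskip
We shall use two choices of $(\Lambda_k)$. First, given $\lambda\ge1$, take
$\Lambda_k=C\lambda^p$ for all $k\ge1$, with $C$ large. By (\ref{err}) and Lemma
\ref{hidden}, the error exceeds $\lambda n^{-1/p}$ with probability at least
$1/3$ for all $n\in[n_k/2,n_k]$. These intervals are disjoint, and both
$\log n_1$ and $\log(n_{k+1}/n_k)$ are at most $C\lambda^p$. Hence, for every
$N\ge1$,
\begin{equation}\label{recurrent}
\sum_{N\le n<Ne^T}\frac1n\,\PP\big(|\hat\mu_n-\mu|>\lambda n^{-1/p}\big)
\ge cT\lambda^{-p}\qquad\mbox{if }T\ge C\lambda^p.
\end{equation}
Second, if $\Lambda_k\ge2\Lambda_{k-1}$ for all $k$, then
$\log n_k\le C\Lambda_k$, and (\ref{err}) gives
\begin{equation}\label{fast}
|\hat\mu_{n_k}-\mu|\ge c(\log n_k/n_k)^{1/p}\qquad\mbox{on }E_k:=E_{k,n_k}.
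\end{equation}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{cor1}}\label{s5}

\paragraph{Upper bound.}
Let $\tau\ge\tau_0$. At sample size $n$, use the estimator of Proposition
\ref{upper} for the largest $j$ such that $5\lceil\tau\eps_j^{-p}\rceil\le n$.
For this level, $\eps_j\le C(\tau/n)^{1/p}$. If there is no such $j$, take
$\hat\mu_n=0$, whose error is then at most $C(\tau/n)^{1/p}$. We choose
$\tau=(\lambda/C)^p$ with $C$ large, which is allowed for $\lambda\ge\lambda_0$.
At a regular level, the error then exceeds $\lambda n^{-1/p}$ with probability
at most $C/\tau$.

The sample sizes attached to one level have total weight at most $C$. The range
$[N,Ne^T)$ involves at most $CT$ consecutive levels, the first of which is at
most $C\log N$. By Lemma \ref{count}, the sum defining $\mathcal E$ is at most
$$C(\tau^{-1}\log N)^{1/(2p)}+CT/\tau$$
for every $f\in\F$. It is also at most $2T$, and the upper bound follows.

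\paragraph{Lower bound.}
Let $a=\lambda^{-1/2}(\log N)^{1/(2p)}$ and $b=T\lambda^{-p}$. The condition on
$\lambda$ reads $a^{2p}+b\ge c_0^{-p}$. Thus $\max(a,b)$ exceeds any prescribed
constant if $c_0$ is small enough. If $b\ge a$, then (\ref{recurrent}) gives
$\mathcal E\ge cb$. If $a>b$, apply Proposition \ref{lower} with
$J=\lfloor\min(T,c_3a)\rfloor\ge1$. For a small constant $c_3$, the error in
that proposition is at least $\lambda n^{-1/p}$. Hence
$\mathcal E\ge J/3\ge c\min(T,a)$, which completes the proof of the theorem.

\paragraph{Proof of Corollary \ref{cor1}}
Sufficiency follows from the upper bound. For necessity, suppose that
$\lambda\le\lambda':=D\,(1+T^{-2}(\log N)^{1/p})$ along a subsequence, for some
fixed $D\ge\lambda_0$. As $T\to\infty$, the value $\lambda'$ eventually lies in
the range of Theorem \ref{main}. Treating separately the cases where
$T^{-2}(\log N)^{1/p}$ is smaller or larger than one, we see that
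$\mathcal E(N,T,\lambda')/T$ stays away from zero. The same holds for $\lambda$,
since $\mathcal E$ is nonincreasing in its last argument.

\subsection{Proof of Theorems \ref{clt} and \ref{strong}}\label{s6}

\paragraph{Proof of Theorem \ref{clt}, Parts i) and ii).}
Let $\rho_n=\E[\mu-f(\theta_n)]$ and
$$\Psi(\gamma)=-\log\int_{[0,1]^d}e^{\gamma(f(x)-\mu)}dx.$$
The function $\Psi$ is nondecreasing and $\Psi(0)=0$. H\"older continuity near a
maximizer gives $\Psi(\gamma)\le C\log(2+\gamma)$. Write $\beta=\beta_n$. By
Jensen's inequality for the law (\ref{gibbs}),
$$\frac\beta2\,\E\big[\mu-f(\theta_n)\,\big|\,f_n\big]\le
\log\frac{\int e^{\beta(f_n-f)}e^{\beta(f-\mu)/2}}
{\int e^{\beta(f_n-f)}e^{\beta(f-\mu)}},$$
the integrals being taken over $[0,1]^d$. Lemma \ref{soft} applies to $f_n$ with
$h=h_n$ and $\tau=\tau_n$, since $(h_n)$ decreases, $(\tau_n)$ is nondecreasing
and $p>2$. Using it for both integrals, we obtain
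\begin{equation}\label{rho}
\rho_n\le\frac2{\beta_n}\big[\Psi(\beta_n)-\Psi(\beta_n/2)+C\tau_n\big].
\end{equation}
In particular, $\rho_n\to0$. Set $\bar\rho_n=n^{-1}\sum_{i=0}^{n-1}\rho_i$.

Under (C2), (\ref{rho}) gives $\rho_n\le C(\tau_n/n)^{1/p}$, and the same bound
holds for $\bar\rho_n$. Under (C1), $\beta_n=n^{1/p}$. For any $\gamma$, the
weights $1/n$ of the integers with $\beta_n/2\le\gamma\le\beta_n$ add up to at
most $C$. Hence
$$\sum_{n\le N}\frac1n\big[\Psi(\beta_n)-\Psi(\beta_n/2)\big]
\le C\int_0^{\beta_N}\Psi'(\gamma)\,d\gamma\le C\log N,$$
which proves (\ref{regret}). Since $\sum_{n>i}n^{1/p-2}\le C(i+1)^{1/p-1}$, we
also have, under (C1),
\begin{equation}\label{rhobar}
\sum_{n\le N}\frac1n\,n^{1/p}\bar\rho_n\le C\log N.
\end{equation}

Let $v_n=(n\tilde h_n^d)^{1/2}$. By (A3), $v_n\to\infty$ and $v_n=o(n^{1/p})$.
The variables
$$\xi_i=K_{\tilde h_i}(\theta_{i-1}-X_i)-K_{\tilde h_i}*f(\theta_{i-1})$$
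are martingale differences. By (\ref{bias}) and (A3),
$$\E\Big|\tilde\mu_n-\mu-\frac1n\sum_{i\le n}\xi_i\Big|
\le\bar\rho_n+o(n^{-1/p}).$$
The conditional variance of $\tilde h_i^{d/2}\xi_i$ is
$f(\theta_{i-1})\int K^2+o(1)$, uniformly. It converges to $\mu\int K^2$ in
$L^1$, because $\rho_i\to0$. Regular variation gives
$$\sum_{i\le n}\tilde h_i^{-d}\sim\frac{n\tilde h_n^{-d}}{1+\tilde ad},\qquad
\frac{v_n}n\max_{i\le n}\|\xi_i\|_\infty=O(1/v_n).$$
The increments of $v_nn^{-1}\sum_{i\le n}\xi_i$ are thus uniformly small, and
the sum of their conditional variances converges in probability to the variance
in (\ref{normal}). By the martingale central limit theorem
\cite[Corollary 3.1]{hh}, (\ref{normal}) holds along any set of integers on
which $v_n\bar\rho_n\to0$.

Under (C2), we have $v_n\bar\rho_n\to0$ along all the integers. Under (C1),
(\ref{rhobar}) and $v_n=o(n^{1/p})$ give
$\sum_{n\le N}v_n\bar\rho_n/n=o(\log N)$. Each set $\{n:v_n\bar\rho_n>1/k\}$
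then has logarithmic density zero, and the usual diagonal argument provides
$S_f$.

\paragraph{Proof of Theorem \ref{clt}, Part iii).}
Suppose that $v_n(\log n/n)^{1/p}$ stays away from zero along an infinite set of
integers. In Section \ref{s4}, $n_k$ is the integer part of a continuous
unbounded function of $\Lambda_k$. We can therefore choose
$\Lambda_k\ge2\Lambda_{k-1}$ so that every $n_k$ belongs to this set. Write
$\zeta_k=v_{n_k}(\hat\mu_{n_k}-\mu)$. By (\ref{fast}), and since $\omega_k$
determines the sign of the error on $E_k$, there is $x>0$ such that
$$\PP(E_k)\le\E\max\big\{\PP_f(\zeta_k\ge x),\ \PP_f(\zeta_k\le-x)\big\},$$
the expectation being taken under the prior. For each $f$, the maximum converges
to a number smaller than $1/2$. By dominated convergence,
$\limsup_k\PP(E_k)<1/2$. This contradicts Lemma \ref{hidden}.

\paragraph{Proof of Theorem \ref{strong}.}
Take $\Lambda_k=2^k\Lambda_0$ in Section \ref{s4}. Fix $k_0$, and let $\Omega_k$
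be the event that none of $E_{k_0},\ldots,E_k$ occurs. Lemma \ref{hidden},
applied to $\Omega_{k-1}$, gives
$$\PP(\Omega_k)\le\tfrac12\PP(\Omega_{k-1})+Ce^{-\Lambda_k/4},$$
so that $\PP(\Omega_k)\to0$. Thus infinitely many $E_k$ occur almost surely. By
(\ref{fast}) and Fubini's theorem, Part i) holds for almost every $f$ under the
prior.

For Part ii), use the prior leading to (\ref{recurrent}), which does not depend
on the range. The logarithmic averages in the statement are uniformly bounded,
and their means under this prior are eventually at least $c\lambda^{-p}$. By
Fatou's lemma, the mean of their upper limit is also at least $c\lambda^{-p}$.
Some $f$ with a unique mode therefore satisfies the required bound.

\end{document}
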